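# On Team Selection with Extra Hires: A Sharp Factor of Two for Symmetric Monotone Submodular Production under ETH

Claude

*Autonomous unpublished manuscript*

**Abstract** – We study the hiring of individuals with independent, finitely supported performances, when production is symmetric, increasing in each performance, and submodular in the set of team members. For every fixed $b\in[1,2]$ and $\varepsilon>0$, we give a randomized polynomial-time algorithm that hires at most $bk$ individuals and attains, in expectation, a fraction $b-b^2/4-\varepsilon$ of the utility of the best team of size $k$. This improves the greedy guarantee $1-1/e$ to $3/4-\varepsilon$ with $k$ hires, and gives $1-\varepsilon$ with $2k$ hires. Assuming the randomized Exponential Time Hypothesis (ETH), the factor two is optimal: for every $b<2$, polynomial-time algorithms must lose a constant fraction of the utility. This holds even under the conditions for which Vojnović and Yun proved their test-score guarantee. For the whole class, the same hypothesis rules out a $(7/8+\varepsilon)$-approximation with $k$ hires.

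**Keywords:** Team Performance, Submodular Functions, Hardness of Approximation, Maximal Lotteries

## 1 Introduction

An employer usually chooses a team before seeing how its members perform. In the stochastic model of team production [KR15, VY16], each individual has a random performance, and a symmetric function maps the members' performances to an output. Vojnović and Yun [VY16] analysed two ways of hiring when the expected output is submodular. Their greedy analysis starts from the classical bound that $bk$ hires attain a fraction $1-e^{-b}$ of the utility of the best team of size $k$. Their replication test scores attain $1/9$ with $k$ hires, under three conditions called (S), (M) and (B).

We ask how far any efficient algorithm can improve on these guarantees. The usual lower bounds for submodular maximization do not answer this question, because a member affects production through a single number, and a larger number is always better. We show that this order structure helps, and we determine exactly the factor of extra hiring that makes the loss arbitrarily small.

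**Summary of Main Contributions** We assume that the distributions are given explicitly, and that production is increasing in each performance and satisfies the submodularity condition (S).

Theorem 1 gives a randomized polynomial-time algorithm with guarantee $b-b^2/4-\varepsilon$ from $bk$ hires, for $1\le b\le2$. Theorem 2 shows, under randomized ETH, that no $b<2$ permits guarantees arbitrarily close to one, even if (M) and (B) also hold. Without (M) and (B), it also shows that the best ratio with $k$ hires is at most $7/8$. We do not close the gap between $3/4$ and $7/8$.

The factor two has the same source in both results. A team is essentially described by $O(\log k)$ quantiles of its performances. A symmetric zero-sum game provides a lottery over teams that matches or exceeds half of the quantiles of any given team, on average. By reweighting the quantiles over time, our algorithm covers the unknown optimum at half speed. In the hard instances, quantiles come in pairs that rank individuals in opposite orders, and covering them faster requires solving a constraint satisfaction problem.

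Section 2 discusses related work and Section 3 defines the problem. Section 4 presents the algorithm and Section 5 the lower bounds. Section 6 concludes. Two verifications are deferred to the appendices.

## 2 Related Work

The greedy bound is due to [NWF78]. For general monotone submodular functions, the hardness of set cover [Fei98] implies that no constant $b$ gives guarantees arbitrarily close to one. Stochastic submodular objectives were studied by [AN16].

Test scores were introduced by [KR15]. The results of [VY16] were developed further by [SVY21], who assume that production is also submodular on the lattice of performance vectors. That assumption is stronger than (S). Our algorithm covers their class, but our lower bounds are not claimed for it.

Approximation schemes are known for particular functions, including best-shot production [CHL+16, MNPR20, SS21] and top-$m$ production [SS21, Liu26]. For the whole class considered here, we know of no published polynomial-time guarantee better than the greedy one. Table 1 gives a comparison.

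Table 1: Polynomial-time guarantees relative to the best team of size $k$. The conditions are defined in Section 3. The last two rows assume randomized ETH.

| Conditions | Hires | Ratio | Source |
|---|---|---|---|
| (S), (M), (B) | $k$ | $1/9$ by test scores | [VY16] |
| (S) | $bk$ | $1-e^{-b}$ | [NWF78] |
| (I), (S) | $bk$, $1\le b\le2$ | $b-b^2/4-\varepsilon$ | Theorem 1 |
| (I), (S), (M), (B) | $bk$, $b<2$ | at most $1-\delta(b)$ | Theorem 2 |
| (I), (S) | $k$ | at most $7/8$ | Theorem 2 |

We use several known ideas. Poisson approximation appears in [LY13], and rare large performances are treated separately in [MNPR20]. Continuous greedy and randomized pipage rounding are from [CCPV11]. Our lotteries are a variant of maximal lotteries [Fis84], and our reweighting follows Blackwell approachability [Bla56]. Solving a game by bounding the length of a chain of improving strategies is in the spirit of [AAD+23], and our bound on that length is related to the multiscale argument of [CMM07]. The reduction uses projection games, as in [Fei98], with the smoothness property of [Kho02].

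## 3 Team Selection Problem and Production Functions

**Team Selection Problem** The individuals in $N=\{1,\dots,n\}$ have independent performances $X_i$ with given distributions on a finite set $V\subset\mathbf R_+$ that contains $0$. A production function $f$ maps finite multisets of non-negative numbers to $\mathbf R_+$ and is available through a value oracle. Probabilities and oracle answers are rationals of polynomial length. Given $k\le n$, let
$$u(S)=\mathbf E[f(X_S)],\qquad u^*=u(S^*)=\max_{|S|\le k}u(S).$$
A *$(b,\beta)$-approximation* outputs a random team $S$ with $|S|\le bk$ and $\mathbf E[u(S)]\ge\beta u^*$.

**Production Functions** Write $x+t$ for the multiset $x$ with one more entry $t$, and let $f(t\mid x)=f(x+t)-f(x)$. The words increasing and decreasing are meant weakly. We use four conditions:

- **(I)** $f(\emptyset)=0$, zero entries do not affect $f$, and $f$ is increasing in every entry.
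- **(S)** $f(t\mid x+s)\le f(t\mid x)$ for all $x,s,t$.
- **(M)** $f(s,t)-f(s)$ is decreasing in $s$ for every $t$.
- **(B)** $f(f^{-1}(f(x)),t)\le f(x+t)$ for all $x,t$, where $f^{-1}(z)=\max\{s:f(s)\le z\}$.

The last three are from [VY16]. Given (I), our form of (S) says that $u$ is submodular for every choice of distributions. The submodular examples of [VY16], normalized at zero, satisfy (I) and (S).

**Basic Facts** Let $N_x(t)$ count the entries of $x$ that are at least $t$. By (I), if $N_x(t)\le N_{x'}(t)$ for all $t>0$, then $f(x)\le f(x')$. By (I) and (S), keeping each entry independently with probability at least $p$ preserves at least a fraction $p$ of the value in expectation [FMV07]. We call this the *thinning bound*.

**Lemma 1** *Let $Y$ be a random multiset on a finite set of positive values, with expected size at most $B$, where $B\ge1$. Suppose that $Y$ is a Poisson process, or is formed by independent individuals who contribute at most one entry each. Then*
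$$\mathbf E\max_t|N_Y(t)-\mathbf EN_Y(t)|\le5B^{3/4}.$$

**Proof** Split the values into at most $B^{1/4}+1$ intervals, on each of which $\mathbf EN_Y$ varies by at most $B^{3/4}$. By monotonicity, the maximum deviation is at most $B^{3/4}$ plus the sum of the deviations at all endpoints. Each count has variance at most $B$, so the expectation is at most $B^{3/4}+2(B^{1/4}+1)\sqrt B$. ■

## 4 A Lottery Algorithm and its Approximation Guarantee

**Theorem 1** *For every fixed $b\in[1,2]$ and $\varepsilon>0$, there is a randomized polynomial-time $(b,\,b-b^2/4-\varepsilon)$-approximation for production functions that satisfy (I) and (S).*

The degree of the polynomial depends on $\varepsilon$. We take $\varepsilon$ small and prove the bound with error $O(\varepsilon)$. Constants in $O_\varepsilon(\cdot)$ may depend on $\varepsilon$.

### 4.1 Computing a Lottery

A *profile* is a vector $q\in V^D$, and a *lottery* is a distribution over profiles.

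**Lemma 2** *Let $\mathcal P\subseteq V^D$ be non-empty, closed under lowering coordinates, and given by a membership oracle. Let $\varphi_j:V\to\mathbf R_+$ be increasing and let $\lambda_j\ge0$. Suppose that $\sum_j\lambda_j\le L$ and that $\sum_j\varphi_j(q_j)\le L$ on $\mathcal P$. Define*
$$\mathcal G(q,q')=\sum_j\big[\varphi_j(q_j)-\varphi_j(q'_j)+\lambda_j\operatorname{sgn}(q_j-q'_j)\big],$$
*and extend $\mathcal G$ bilinearly to lotteries. For fixed $L$ and $\varepsilon$, one can find, in time polynomial in $|V|$ and $2^D$, a lottery $p$ on $\mathcal P$ such that $\mathcal G(p,q')\ge-3\varepsilon$ for all $q'\in\mathcal P$.*

**Proof** *Best responses.* For a fixed lottery $p$, the function $\mathcal G(q,p)$ differs by a constant from $\sum_j\psi_j(q_j)$, where
$$\psi_j(t)=\varphi_j(t)+\lambda_j\big(1+\mathbf E_{q'\sim p}\operatorname{sgn}(t-q'_j)\big).$$
These functions are non-negative and increasing, and their sum is at most $3L$ on $\mathcal P$. Enumerate the $2^{O(DL/\varepsilon+D)}$ non-negative integer vectors $(i_j)$ with sum at most $3LD/\varepsilon$. For each vector, take the smallest $q_j$ with $\psi_j(q_j)\ge i_j\varepsilon/D$, if these exist, and test whether $q\in\mathcal P$. Rounding down the values $\psi_j$ of an exact best response shows that the best profile found is within $\varepsilon$ of optimal.

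*The procedure.* Starting from the zero profile, maintain lotteries $p_1,\dots,p_r$ such that $\mathcal G(p_{i'},p_i)\ge\varepsilon$ whenever $i<i'$. Run multiplicative weights over this list [FS99]. In each round, answer the current mixture with an $\varepsilon$-best response $q$, and charge $p_i$ the loss $\mathcal G(q,p_i)\in[-2L,2L]$. After $O(L^2\varepsilon^{-2}\log(2r))$ rounds, the average regret is at most $\varepsilon$. The average mixture $\bar p$ and the average response $p'$ then satisfy
$$\max_{q\in\mathcal P}\mathcal G(q,\bar p)\le\min_i\mathcal G(p',p_i)+2\varepsilon.$$
If the minimum is at least $\varepsilon$, append $p'$ to the list and repeat. Otherwise return $\bar p$, which is correct because $\mathcal G$ is antisymmetric.

*The length of the list.* Suppose that the list reaches length $2^\ell$. Index it in order by strings of $\ell$ bits. Draw a uniform index, and then draw $q$ from the indexed lottery. For a prefix $a$, let $p_a$ be the conditional law of $q$. By bilinearity, $\mathcal G(p_{a1},p_{a0})\ge\varepsilon$. We average this inequality over a random prefix whose length is uniform in $\{0,\dots,\ell-1\}$.

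The conditional means of $\sum_j\varphi_j(q_j)$ form a martingale with total variance at most $L^2/4$. Hence the terms $\varphi_j$ contribute at most $L/\sqrt\ell$ on average.

Let $\Delta_j(a)$ be the $\ell_1$ distance between the $j$-th marginals of $p_{a1}$ and $p_{a0}$. The expected sign in coordinate $j$ is at most $\Delta_j(a)$, since it vanishes for equal marginals. By Pinsker's inequality, the mutual information between $q_j$ and the next bit, given $a$, is at least $\Delta_j(a)^2/8$. By the chain rule, these informations sum over the $\ell$ bits to at most $\ln|V|$ in expectation. Therefore
$$\varepsilon\le L\big(1+\sqrt{8\ln|V|}\big)/\sqrt\ell,$$
and the list has length polynomial in $|V|$. ■

### 4.2 Describing a Team by Few Quantiles

**Estimation** For a random multiset $Y$ that we can sample, $f(t\mid Y)$ lies in $[0,f(t)]$ and is increasing in $t$. Averaging over common samples gives an increasing, non-negative estimate of $t\mapsto\mathbf Ef(t\mid Y)$ with error at most $\xi f(t)$, for any inverse-polynomial $\xi$. Summing marginal values estimates the utility of a team to within $\xi nu^*$. This also works if each member participates independently with a given probability.

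We take enough samples that all estimates are accurate with probability $1-\varepsilon$, and we assume this event from now on. A run that exceeds its time bound is stopped.

**Initial Hires** If $k<\varepsilon^{-12}$, we try all teams. Otherwise, we run the greedy algorithm and use its value to scale $f$ so that $1/2\le u^*\le1$. Let $C_0$ consist of its first $\lceil\varepsilon k\rceil$ hires, and put $w(t)=\mathbf Ef(t\mid X_{C_0})$. The marginal gains of these hires sum to at most one. By the greedy rule and submodularity, allowing for estimation error,
$$\mathbf Ew(X_i)\le\frac2{\varepsilon k}\qquad\text{for all }i\notin C_0.\tag1$$

**Poisson Teams** Fix a set $C\supseteq C_0$ of individuals already hired. For a measure $\nu$ on $V$, let $Y_\nu$ be an independent Poisson process with intensity $\nu$, and define
$$F(\nu)=\mathbf Ef(X_C+Y_\nu),\qquad g_\nu(t)=\mathbf Ef(t\mid X_C+Y_\nu)\le w(t).$$
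Write $|\nu|$ for total mass and $\langle g,\nu\rangle=\int g\,d\nu$. Write $\nu\succeq\nu'$ if $\nu[t,\infty)\ge\nu'[t,\infty)$ for all $t>0$. In that case, coupling by quantiles gives $F(\nu)\ge F(\nu')$. For every measure $\sigma$,
$$e^{-|\sigma|}\langle g_\nu,\sigma\rangle\le F(\nu+\sigma)-F(\nu)\le\langle g_\nu,\sigma\rangle.\tag2$$
The lower bound counts only outcomes with exactly one new entry. The upper bound follows from (S).

For $z\in\mathbf R_+^{N\setminus C}$, let $\sigma_z=\sum_iz_i\operatorname{law}(X_i)$. If all $z_i\le1$, then $F(\sigma_z)$ is at most the expected utility of adding each $i$ to $C$ independently with probability $z_i$. Indeed, expected production is a concave function $\chi$ of the number of independent copies of $i$. Its Poisson average is thus at most $\chi(0)+z_i(\chi(1)-\chi(0))$, and we can replace one individual at a time. The following converse is proved in Appendix A.

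**Lemma 3** *If $z^*$ is the indicator of $S^*\setminus C$, then $F(\sigma_{z^*})\ge u^*-21\varepsilon$.*

**Profiles** Let $\gamma_j=\varepsilon(1+\varepsilon)^j$, and let $D=O_\varepsilon(\log k)$ be the first index with $\gamma_D\ge k$. Put $m_j=\gamma_j-\gamma_{j-1}$. For a profile $q$, let $\nu_q$ place mass $m_j$ at $q_j$ for each $j=1,\dots,D$.

Suppose that $\sum_iz_i\le k$. We say that $z$ *supports* $q$ if $\sigma_z[q_j,\infty)\ge\gamma_j$ whenever $q_j>0$. Let $Q_z(\gamma)$ be the largest $t\in V$ with $\sigma_z[t,\infty)\ge\gamma$, or zero if there is none. Apart from mass at zero, $\sigma_z$ is the image of Lebesgue measure under $Q_z$. Let $\eta_z$ be the image of Lebesgue measure on $(0,\varepsilon]$. It describes the rare, highest performances. Listing $V$ as $0=t_0<t_1<\cdots$, we have
$$H(z):=\langle f,\eta_z\rangle=\sum_{l\ge1}\big(f(t_l)-f(t_{l-1})\big)\min\{\varepsilon,\sigma_z[t_l,\infty)\}.$$
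Thus $H$ is concave and piecewise linear, and $H(z)\le\sum_i z_iu(\{i\})\le k$.

If $z$ supports $q$, then $Q_z\ge q_j$ on $(\gamma_{j-1},\gamma_j]$. Together with (1), this gives
$$\sigma_z\succeq\eta_z+\nu_q,\qquad\langle w,\nu_q\rangle\le2/\varepsilon,\qquad\langle f,\nu_q\rangle\le k,\qquad|\nu_q|\le2k.\tag3$$

The vector $z^*$ supports the profile $q^*_j=Q_{z^*}(\gamma_j)$. Write $\nu^*=\nu_{q^*}$. Since $q^*_j\ge Q_{z^*}((1+\varepsilon)\gamma)$ for $\gamma\in(\gamma_{j-1},\gamma_j]$, we have $\eta_{z^*}+\nu^*\succeq\sigma_{z^*}/(1+\varepsilon)$. The thinning bound, (2) and Lemma 3 yield
$$F(\nu^*)+H(z^*)\ge u^*-O(\varepsilon).\tag4$$
Finally, (2) and the inequality $g_\nu(t)\ge f(t)-F(\nu)$ give
$$F(\nu+\eta)\ge(1-2\varepsilon)\big(F(\nu)+\langle f,\eta\rangle\big)\qquad\text{whenever }|\eta|\le2\varepsilon.\tag5$$

### 4.3 The Algorithm

The procedure $\mathrm{Select}(C,\kappa)$ takes a hired set $C$ and a presumed upper bound $\kappa$ on $|S^*\setminus C|$. The first call is $\mathrm{Select}(C_0,k)$.

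Time $s$ runs from $0$ to $b$ in equal steps of length $\delta$, where $1/\delta$ is a sufficiently large multiple of $n$, depending on $\varepsilon$. The steps are grouped into $O(\varepsilon^{-7})$ phases of length at most $\varepsilon^7$. Put
$$r(s)=1+\varepsilon-s/2,\qquad L=2\varepsilon^{-6}.$$

A call starts with $y=0$ and $\nu=0$, and branches over all multiples $H_0$ of $\varepsilon$ in $[0,k]$. At the start of each phase, it branches over all $\lambda\in\mathbf R_+^D$ whose entries are multiples of $\varepsilon/D$ with sum at most $L$. The step at time $s$ is as follows.

1. For $i\notin C$, let $c_i$ be $(y_i-s/b)^+$ rounded down to a multiple of $\varepsilon^4/n$. For each set $G=\{i:c_i>\theta\}$ with $\theta\ge0$ and $\varepsilon^4k\le|G|\le b\kappa$, make a separate call $\mathrm{Select}(C\cup G,\kappa-|G|/b)$.
2. Let $\mathcal P$ consist of the profiles supported by some $z\in[0,1]^{N\setminus C}$ with
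$$\sum_iz_i\le\kappa,\qquad H(z)\ge H_0,\qquad\sum_ic_i(z_i-1/b)\le\varepsilon^4k.\tag6$$
Membership is decided by a linear program, which also gives a witness $z(q)$. Abandon the branch if $\mathcal P$ is empty.
3. Estimate $g_\nu$ by $\hat g$, with $\xi=\varepsilon^3/k$. Apply Lemma 2 with $\varphi_j=m_j\hat g/r(s)^2$ and the current $\lambda$, to obtain a lottery $p$. Its hypotheses hold by (3).
4. Add $\delta\,\mathbf E_{q\sim p}\nu_q$ to $\nu$, and add $\delta\,\mathbf E_{q\sim p}z(q)$ to $y$.

A branch that reaches time $b$ records a *candidate*, which is the vector equal to $1$ on $C$ and to $\min\{y_i,1\}$ elsewhere. The value of a candidate is the expected utility of hiring independently with these probabilities. Step 1 and the last constraint in (6) are needed only because nobody can be hired twice.

### 4.4 Proof of Theorem 1

Since $2^D$ is polynomial in $k$, each call has polynomially many branches, steps and recursive calls. The recursion has depth at most $2\varepsilon^{-4}$, so the total time is polynomial.

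Every call satisfies $|C|+b\kappa=|C_0|+bk$, which bounds the sum of the entries of every candidate. We take the candidate with the largest estimated value and scale it by $1-O(\varepsilon)$, so that its sum is at most $\lfloor bk\rfloor$. By the thinning bound, this loses a fraction $O(\varepsilon)$ of its value. Randomized pipage rounding [CCPV11] then gives a team of size at most $\lfloor bk\rfloor$ whose expected utility is at least the value of the scaled vector. It remains to exhibit one good candidate.

**Choosing a Call** Among the calls with $|S^*\setminus C|\le\kappa$, choose one with $|C|$ largest. Take $H_0$ with $H(z^*)-\varepsilon\le H_0\le H(z^*)$. We claim that $z^*$ always satisfies (6). Since $0\le c_i\le1$,
$$\sum_ic_i(z_i^*-1/b)=\int_0^1\big(|G_\theta\cap S^*|-|G_\theta|/b\big)\,d\theta,\qquad G_\theta=\{i:c_i>\theta\}.$$
If this exceeded $\varepsilon^4k$, then so would the integrand at some $\theta$. Step 1 would then make a call with a larger hired set and a valid bound, contrary to our choice. Hence $q^*\in\mathcal P$ at every step.

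**Choosing a Branch** Let $d_j(s)$ be the sum of $\delta\Pr_{q\sim p}[q_j\ge q_j^*]$ over the steps before time $s$. Define
$$e_j=(s/2-d_j)^+,\qquad a_j=m_jw(q_j^*),\qquad\lambda_j^*=\varepsilon^{-5}a_je_j,\qquad\Psi=\varepsilon^{-5}\sum_ja_je_j^2.$$
Here $e_j$ measures how far quantile $j$ has fallen behind half speed. By (3), $\sum_ja_j\le2/\varepsilon$. Thus $\|\lambda^*\|_1\le L$, and $\lambda^*$ moves by at most $\varepsilon$ in $\ell_1$ during a phase. At the start of each phase, follow the branch in which $\lambda$ is the current $\lambda^*$ rounded down. Then $\|\lambda-\lambda^*\|_1\le2\varepsilon$ at all times.

Write $\nu_p=\mathbf E_{q\sim p}\nu_q$. Apply the guarantee of Lemma 2 to $q^*$, and replace $\hat g$ by $g_\nu$ and $\lambda$ by $\lambda^*$. Each replacement costs at most $2\varepsilon$, so
$$\frac{\langle g_\nu,\nu_p\rangle-\langle g_\nu,\nu^*\rangle}{r^2}+\sum_j\lambda_j^*\,\mathbf E_{q\sim p}\operatorname{sgn}(q_j-q^*_j)\ge-7\varepsilon.\tag7$$

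**The Remaining Gap** Let $\Gamma(s)=F(\nu^*)-F(\nu)$. The measure $\nu$ contains disjoint portions of mass $m_jd_j$ located at values at least $q^*_j$. After adding mass $m_j(1-d_j)^+$ at each $q_j^*$, it therefore dominates $\nu^*$. Also,
$$(1-d_j)^+\le1-s/2+e_j\le r+e_j^2/\varepsilon.$$
By (2) and $g_\nu\le w$,
$$\Gamma\le r\langle g_\nu,\nu^*\rangle+\varepsilon^4\Psi.\tag8$$
The usual greedy analysis has $1$ in place of $r$ here.

We track the potential $\Theta=\Gamma/r^2+\Psi$. Up to errors $O_\varepsilon(k\delta^2)$, one step has three effects:

- $\Gamma$ decreases by $\delta\langle g_\nu,\nu_p\rangle$, by (2) and (3).
- $r^{-2}$ increases by $\delta r^{-3}$.
- $\Psi$ increases by at most $-\delta\sum_j\lambda_j^*\mathbf E\operatorname{sgn}(q_j-q_j^*)$.

The last statement uses $1-2\Pr[q_j\ge q_j^*]\le-\mathbf E\operatorname{sgn}(q_j-q_j^*)$ and the inequality
$$((\alpha+\beta)^+)^2\le(\alpha^+)^2+2\alpha^+\beta+\beta^2.\tag9$$
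By (7), (8) and $r\ge\varepsilon$, the potential increases in one step by at most
$$\delta\Big(\frac{\Gamma}{r^3}-\frac{\langle g_\nu,\nu^*\rangle}{r^2}+8\varepsilon\Big)\le\delta(\varepsilon\Psi+8\varepsilon).$$
If $\Gamma$ never becomes negative, then $\Psi\le\Theta$ throughout, and so $\Theta(b)\le e^{2\varepsilon}(\Gamma(0)+16\varepsilon)$. Since $0\le\Gamma(0)\le u(C\cup S^*)-u(C)\le1$, we obtain
$$\Gamma(b)\le(1-b/2)^2\,\Gamma(0)+O(\varepsilon).$$
This also holds if $\Gamma$ becomes negative, because $\Gamma$ is decreasing. Hence, at time $b$,
$$F(\nu)\ge(b-b^2/4)F(\nu^*)-O(\varepsilon).$$
By (3) and (6), $\sigma_y\succeq\nu+\eta$ for a measure $\eta$ with $|\eta|\le2\varepsilon$ and $\langle f,\eta\rangle\ge bH_0$. Now (4) and (5) give
$$F(\sigma_y)\ge(b-b^2/4)u^*-O(\varepsilon).$$

**Removing Repeated Hires** By (6) and (9), each step increases $\sum_i((y_i-s/b)^+)^2$ by at most $4\delta\varepsilon^4k+n\delta^2$. This includes the error from rounding $c_i$. The final value of the sum is therefore at most $9\varepsilon^4k$. At most $2k$ entries of $y$ exceed one, so the Cauchy–Schwarz inequality gives $\sum_i(y_i-1)^+\le5\varepsilon^2k$. By (1) and (2), truncating $y$ at one reduces $F(\sigma_y)$ by at most $10\varepsilon$.

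The candidate's value is at least its Poisson value, and hence at least $(b-b^2/4)u^*-O(\varepsilon)$. Since $u^*\ge1/2$, the theorem follows. ■

By (4) and (5), trying all $|V|^D$ profiles would give a $(1,1-O(\varepsilon))$-approximation in quasi-polynomial time. This is why the next section uses a stronger hypothesis than $\mathrm P\ne\mathrm{NP}$.

## 5 Lower Bounds on Approximation Guarantees

Randomized ETH states that, for some $c>0$, no bounded-error randomized algorithm solves 3-SAT on $n$ variables in time $O(2^{cn})$.

**Theorem 2** *Assume randomized ETH. Then the following claims hold:*

1. *For every $b\in[1,2)$, there is $\delta>0$ such that no polynomial-time $(b,1-\delta)$-approximation exists for production functions that satisfy (I), (S), (M) and (B).*
2. *For every $\varepsilon>0$, no polynomial-time $(1,7/8+\varepsilon)$-approximation exists for production functions that satisfy (I) and (S).*

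*Both claims remain true if $f$ is given by a formula that can be evaluated in polynomial time, and the running time may be multiplied by any computable function of $k$.*

### 5.1 A Projection Game

We use two published results.

- **[GLR+24]** Under ETH, there is $\varepsilon_0>0$ with the following property. Consider binary constraint satisfaction instances on a graph with $\kappa$ vertices, over an unrestricted alphabet. No algorithm whose time is a computable function of $\kappa$ times a polynomial in the input size distinguishes satisfiable instances from those in which every assignment violates at least an $\varepsilon_0$ fraction of the constraints. The proof is a reduction, so randomized ETH excludes randomized algorithms.
- **[Rao11]** If a projection game has value at most $1-\theta$, then its $R$-fold parallel repetition has value at most $\exp(-\Omega(\theta^2R))$, regardless of the alphabet size.

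Call the two kinds of instances *yes* and *no* instances, and fix a small rational $\eta>0$. In the basic game, the first player receives a uniformly random constraint and answers with a pair of values that satisfies it. With probability $1-\eta$, the second player receives the same constraint and must give the same answer. Otherwise, the second player receives a random endpoint and must give the matching value. On a no instance, the value is at most $1-\eta\varepsilon_0/2$. We repeat the game in parallel a constant number of times, so that this value is at most $\eta^2$.

In the repeated game, the first question $a$ is uniform on a set $\mathcal A$. The second question $v\in\mathcal B$ has probability $P(v)>0$. An answer $s$ to $a$ determines the only accepted answer $\pi_{av}(s)\in[M]$ to $v$. The distribution of questions depends only on the constraint graph and our constants. Distinct answers $s,s'$ to $a$ differ in some coordinate, so
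$$\Pr_{v\mid a}[\pi_{av}(s)=\pi_{av}(s')]\le\eta.\tag{10}$$

For weights $y_{as}\in[0,1]$, define
$$z_a=\sum_sy_{as},\qquad\mu_v(t)=\mathbf E_{a\mid v}\sum_{s:\,\pi_{av}(s)=t}y_{as}.$$
Then $\mu_v$ is a measure on $[M]$, and $\mathbf E|\mu_v|=\mathbf Ez_a$.

**Lemma 4** *On a no instance, if $\mathbf Ez_a\le2$, then $\mathbf E\max_t\mu_v(t)\le4\sqrt\eta$.*

**Proof** Let $t_v$ maximize $\mu_v$. We split the expectation according to $a$. If $z_a\le1/\eta$, the first player can answer each $s$ with probability at least $\eta y_{as}$, while the second player answers $t_v$. The value of the game is at most $\eta^2$, so these questions contribute at most $\eta$. If $z_a>1/\eta$, then (10) gives
$$\mathbf E_{v\mid a}\Big(\sum_{s:\,\pi_{av}(s)=t_v}y_{as}\Big)^2\le\eta z_a^2+z_a\le2\eta z_a^2.$$
These questions contribute at most $2\sqrt{2\eta}$. ■

### 5.2 Two Gadgets

A *gadget* is a function $h(\mu,\nu)\in[0,1]$ of two measures on $[M]$ with the following properties, where $\Lambda\ge1$ does not depend on $M$.

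- We have $h(0,0)=0$, and $h(\mu,\mu)=1$ whenever $\mu$ is a unit point mass.
- Adding mass $\theta$ at one point of either measure increases $h$ by an amount in $[0,\Lambda\theta]$. This amount is decreasing in every point mass of $\mu$ and $\nu$.
- Moving mass of $\mu$ upwards, or mass of $\nu$ downwards, does not decrease $h$.

Both gadgets below are continuous. Each equals a polynomial on a bounded, downward-closed region $\Omega$, and equals one outside it. For the second property, it is therefore enough that on $\Omega$ the polynomial has first derivatives in $[0,\Lambda]$ and non-positive second derivatives, including the mixed ones. Write $T=|\mu|+|\nu|$.

**Lemma 5** *For every $b'\in[1,2)$, there are a gadget $h$ and constants $\alpha_0,c_0>0$, independent of $M$, such that $h(\mu,\mu)\le1-c_0$ whenever $|\mu|\le b'$ and $\max_t\mu(t)\le\alpha_0$.*

**Proof** Choose an integer $r$ with $(2r+1)(b'/2)^{2r}\le1/4$. Let $Z(\mu,\nu)$ be the mass, under $\mu^{\otimes r}\otimes\nu^{\otimes r}$, of the tuples in which every $\mu$-coordinate is at least every $\nu$-coordinate. That is,
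$$Z=\sum_t\big(\nu[1,t]^r-\nu[1,t-1]^r\big)\,\mu[t,M]^r.$$
This is a polynomial with non-negative coefficients, and it increases under the moves in the third property. Put $Y=1-Z-T/16$ and $E=(1-T/16)^p$, for an integer $p$ chosen below. Define $h=1-EY$ on $\Omega=\{Y>0\}$, and $h=1$ elsewhere. The first and third properties are immediate.

On $\Omega$ we have $T<16$, so the first and second derivatives of $Z$ are at most a constant $c_r$ that depends only on $r$. The first derivatives of $h$ are thus non-negative and bounded independently of $M$. Every first derivative of $Y$ is at most $-1/16$, and $E'\le-pE/16$, where primes denote differentiation in $T$. For any two point masses $i,j$, possibly equal,
$$\partial_i\partial_j(EY)=E''Y+E'(\partial_iY+\partial_jY)-E\,\partial_i\partial_jZ\ge E\,(p/128-c_r).$$
Taking $p\ge\max\{2,128c_r\}$ gives the second property.

Now let $\nu=\mu$, with $|\mu|\le b'$ and all atoms at most $\alpha_0$. By symmetry, tuples with distinct coordinates contribute at most $|\mu|^{2r}/\binom{2r}r\le1/4$ to $Z$. The remaining tuples have mass at most $\binom{2r}2\alpha_02^{2r-1}$, which is at most $1/4$ for small $\alpha_0$. As $T\le4$, we get $EY\ge(3/4)^p/4=:c_0$. ■

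**Lemma 6** *There is a gadget $h$ with $h(\mu,\mu)\le\frac18+\frac34|\mu|+\frac14\max_t\mu(t)$ for all $\mu$.*

**Proof** Let
$$W=\frac T2-\frac14\sum_{t<t'}\mu(t)\nu(t').$$
Put $h=\min\{1,W\}$ on the box $|\mu|,|\nu|\le2$, and $h=1$ elsewhere. On this box, $W$ has first derivatives in $[0,1/2]$ and non-positive second derivatives. Also, $W\ge1$ when either mass equals two, and the moves in the third property increase $W$. Hence $h$ is a gadget.

If $z=|\mu|\le2$, then
$$W(\mu,\mu)=z-\frac{z^2}8+\frac18\sum_t\mu(t)^2\le\frac18+\frac{3z}4+\frac14\max_t\mu(t).$$
If $z>2$, the claimed bound exceeds one. ■

### 5.3 Proof of Theorem 2

Fix a gadget $h$ and a large integer $K$. Below, $o(1)$ tends to zero as $K$ grows, uniformly over teams of size at most $2k$. The rate depends only on $\Lambda$ and the distribution of questions, and not on $M$.

**Performances** Number the questions in $\mathcal B$ from $1$, and let $J=2|\mathcal B|$. Question $v$ owns *bands* $2v-1$ and $2v$. The positive performance values are the pairs $(c,t)\in[J]\times[M]$. We order them first by the band $c$, and then by increasing $t$ in odd bands and decreasing $t$ in even bands. We identify them with $1,\dots,m$ in this order, and treat any other positive real $t$ as $\min\{\lceil t\rceil,m\}$.

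Put $n_c=K^{J+1-c}$ and $k=|\mathcal A|K^{J+2}$. For every question $a$ and every answer $s$ to it, create $k/|\mathcal A|$ individuals of type $(a,s)$. For each band $c$ whose owner $v$ has $P(v\mid a)>0$, such an individual has performance $(c,\pi_{av}(s))$ with probability
$$\frac{n_cP(v\mid a)}{kP(v)}.$$
These probabilities sum to at most one for large $K$. With the remaining probability, the performance is zero.

**Production** For a multiset $x$, let $\hat\mu_c(t)$ be its number of entries $(c,t)$, divided by $n_c$. Give each entry in band $c$ a *bonus* $\beta_c=\Lambda\sum_{c'<c}1/n_{c'}$. Define
$$f_1(x)=\min\Big\{1,\ \sum_vP(v)\,h(\hat\mu_{2v-1},\hat\mu_{2v})+\text{total bonus of }x\Big\}.$$
The expression inside the minimum is increasing and submodular under adding entries, so $f_1$ satisfies (S). Raising an entry within its band does not decrease $h$. Moving it from band $c$ to a higher band loses at most $\Lambda/n_c$ in the sum, and gains at least this much in bonus. Hence $f_1$ satisfies (I).

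Give an entry $t$ in band $c$, owned by $v$, the *weight* $\ell(t)=\Lambda P(v)/n_c+\beta_c$, and put $\ell(0)=0$. Then $\ell$ is increasing and $f_1(t\mid x)\le\ell(t)$. For large $K$, the largest weight $\omega$ is at most $1/4$. Let $A(x)$ be the total weight of $x$.

**Expected Values** Suppose that a team $S$ contains a fraction $y_{as}$ of the individuals of type $(a,s)$. Then $\mathbf Ez_a=|S|/k$, and $\mathbf E\hat\mu_c=\mu_v$ in both bands of $v$. By Lemma 1, the largest difference between the tails of $\hat\mu_c$ and $\mu_v$, in the order of the band, is $o(1)$ in expectation.

If the tails of two measures differ by at most $\theta$, then each dominates the other after receiving mass $\theta$ at the top of the band. Substituting one for the other therefore changes $h$ by at most $\Lambda\theta$. The expected total bonus is $o(1)$, because $n_c\beta_c\le2\Lambda/K$. It follows that
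$$\mathbf Ef_1(X_S)=\mathbf E_vh(\mu_v,\mu_v)+o(1),\qquad\mathbf E\big|A(X_S)-2\Lambda|S|/k\big|=o(1).\tag{11}$$

On a yes instance, hire all individuals whose answers agree with a fixed satisfying assignment. This team has size $k$, and every $\mu_v$ is a unit point mass. Its expected $f_1$-value is $1-o(1)$.

**Proof of Claim 1** Use the gadget of Lemma 5 with $b'=(b+2)/2$. On a no instance with $|S|\le bk$, Lemma 4 and Markov's inequality give
$$\mathbf E_v[1-h(\mu_v,\mu_v)]\ge c_0\big(1-b/b'-4\sqrt\eta/\alpha_0\big).$$
Choose $\eta$ so that the right-hand side is a positive constant $\delta_0$, depending only on $b$. To obtain (M) and (B), define
$$f_2(x)=\min\Big\{A(x),\ 1-\tfrac14\big(1-f_1(x)\big)\prod_{t\in x}\big(1-2\ell(t)\big)\Big\}.\tag{12}$$
Appendix B gives a function $f_3$ that satisfies all four conditions and equals $f_2$ when all entries are at most $m$. We use $f_3$ as the production function.

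On a yes instance, (11) shows that $A(X_S)\ge1$ with probability $1-o(1)$ for the team above. Thus $u^*=1-o(1)$. On a no instance, every team of size at most $bk$ has $A(X_S)\le5\Lambda$ with probability $1-o(1)$. The product in (12) is then at least $e^{-4A}\ge e^{-20\Lambda}$. Hence
$$u(S)\le1-e^{-20\Lambda}\delta_0/4+o(1).$$

Take $\delta=e^{-20\Lambda}\delta_0/8$. For large $K$, the expected utilities obtained by a $(b,1-\delta)$-approximation on yes and no instances are separated by a constant. Realized production lies in $[0,1]$, so we can tell the two cases apart by repeatedly running the algorithm and sampling the performances of its team. Both $K$ and $k$ are bounded by computable functions of $\kappa$. The instance size is such a function times a polynomial in the original input size. This contradicts [GLR+24].

**Proof of Claim 2** Use $f_1$ with the gadget of Lemma 6. On a no instance, Lemma 4 and (11) bound the utility of every team of size at most $k$ by $7/8+\sqrt\eta+o(1)$. On a yes instance, $u^*=1-o(1)$. Choose $\sqrt\eta<\varepsilon/2$ and conclude as before. ■

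## 6 Conclusion

For independent performances and symmetric production satisfying (I) and (S), the greedy guarantee can be improved in polynomial time for every hiring factor between one and two. Doubling the team gives a guarantee arbitrarily close to one. Under randomized ETH no smaller factor does, even with the conditions that make replication test scores good.

With $k$ hires, the best ratio under (I) and (S) lies between $3/4$ and $7/8$, under the same hypothesis. Its exact value remains open. It would also be useful to reduce the very large dependence of our running time on $\varepsilon$.

## A Proof of Lemma 3

Let $S'=S^*\setminus C$, which we may assume is non-empty. Let $\tau$ be the largest value in $V$ such that $\Pr[X_i\ge\tau]\ge\varepsilon$ for some $i\in S'$. Then $p_i:=\Pr[X_i>\tau]<\varepsilon$ for all $i\in S'$, and (1) gives $w(\tau)\le2/(\varepsilon^2k)$.

Let $X_i'$ be distributed as $X_i$ with probability $1-\varepsilon$, and be zero otherwise. By the thinning bound, $\mathbf Ef(X_C+X'_{S'})\ge(1-\varepsilon)u^*$.

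We couple $X'_{S'}$ with the union $Y$ of independent Poisson processes $Y_i$ of intensities $\operatorname{law}(X_i)$, $i\in S'$. The process $Y_i$ has an entry above $\tau$ with probability $1-e^{-p_i}\ge(1-\varepsilon)p_i$. Using an independent coin, select a subevent of probability exactly $(1-\varepsilon)p_i$. On this subevent, let $X_i'$ be a uniformly random entry of $Y_i$ above $\tau$. Otherwise, let $X_i'=B_i$, where $B_i$ is independent of everything else and has the law of $X_i'$ conditioned on $X_i'\le\tau$. This gives the correct joint law of $X'_{S'}$. For $0<t\le\tau$,
$$\Pr[B_i\ge t]=\frac{(1-\varepsilon)\Pr[t\le X_i\le\tau]}{1-(1-\varepsilon)p_i}\le\Pr[t\le X_i\le\tau].$$

Let $B$ be the multiset of all the $B_i$, and let $Y^-$ consist of the entries of $Y$ that are at most $\tau$. Put $Z=\max_{t>0}(N_B(t)-N_{Y^-}(t))^+$. The means are ordered, so Lemma 1 gives $\mathbf EZ\le10k^{3/4}$. The multiset $X'_{S'}$ is dominated by $Y$ together with $Z$ copies of $\tau$. By (I) and (S),
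$$f(X_C+X'_{S'})\le f(X_C+Y)+Z\,f(\tau\mid X_C).$$
Since $Z$ is independent of $X_C$ and $k\ge\varepsilon^{-12}$, the last term has expectation at most $20/(\varepsilon^2k^{1/4})\le20\varepsilon$. ■

## B Checking the Conditions for the Hard Production Function

We use two facts. First, the minimum of two submodular set functions is submodular if their difference is increasing [Lov83]. Second, a product of non-negative, decreasing, supermodular set functions is supermodular. The latter follows from the identity
$$\varphi(x)\psi(x)-\varphi(x+t)\psi(x+t)=\varphi(x)\big[\psi(x)-\psi(x+t)\big]+\psi(x+t)\big[\varphi(x)-\varphi(x+t)\big].\tag{13}$$

**Properties of $f_2$** Both terms of the minimum in (12) are increasing in every entry and submodular. Adding an entry $t$ increases the first by $\ell(t)$ and the second by at most $3\ell(t)/4$. Hence $f_2$ satisfies (I) and (S). Also, $f_2=A$ whenever either of the two is less than $3/4$.

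If $f_2(x)\ge\omega$, then
$$1-f_2(x+t)\le\big(1-f_2(x)\big)\Big(1-\frac{\ell(t)}{1-\omega}\Big).\tag{14}$$
To see this, write the left-hand side as a maximum of two terms using (12). The first is at most $1-f_2(x)-\ell(t)$, and the second is at most $(1-f_2(x))(1-2\ell(t))$. Both are at most the right-hand side.

**Definition of $f_3$** Let $e(x)=(\max x-m)^+$, with $e(\emptyset)=0$, and let $\psi=(1-e)^+$. Define
$$f_3=1-(1-f_2)\,\psi+(e-1)^+.$$
This equals $f_2$ when all entries are at most $m$, and it satisfies (I). It satisfies (S) because $1-f_2$ and $\psi$ are non-negative, decreasing and supermodular, and $(e-1)^+$ is submodular.

**Condition (M)** On multisets with at most two entries, $f_2=A$. Apply (13) with $x=\{s\}$ and $\varphi=1-f_2$. The two brackets equal $(\psi(s)-\psi(t))^+$ and $\ell(t)$, so the right-hand side is decreasing in $s$. The marginal value of $t$ for $(e-1)^+$ is also decreasing in $s$.

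**Condition (B)** On a single entry, $f_3$ equals the left-continuous function $\ell$ on $[0,m]$. On $[m,\infty)$ it increases strictly and continuously from $\omega$ to infinity. Thus $s=f_3^{-1}(z)$ exists for $z=f_3(x)$. We show that $f_3(s,t)\le f_3(x+t)$ in three cases.

*Case $z<\omega$.* Here $e(x)=e(s)=0$ and $\ell(s)\le z=A(x)$. Since $A(x+t)\le2\omega<3/4$, we have $f_2(s,t)\le f_2(x+t)$. The value of $e$ is the same on both multisets.

*Case $\omega\le z<1$.* Here $s\ge m$, and
$$(1-\omega)\psi(s)=1-z=(1-f_2(x))\psi(x).$$
We have $f_2(x)\ge\omega$, since either $x$ has an entry above $m$ or $f_2(x)=z$. Hence $0<\psi(s)\le\psi(x)$. By (14),
$$\frac{(1-f_2(x+t))\,\psi(x+t)}{1-z}\le\Big(1-\frac{\ell(t)}{1-\omega}\Big)\min\Big\{1,\frac{\psi(t)}{\psi(s)}\Big\}=\frac{(1-f_2(s,t))\,\psi(s,t)}{1-z}.$$
The term $(e-1)^+$ equals $(e(t)-1)^+$ on both multisets, so the inequality follows.

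*Case $z\ge1$.* Here $e(s)=z$, so $f_3(s,t)=\max\{z,e(t)\}$. This is at most $f_3(x+t)$, because $f_3$ is increasing and $f_3\ge e$. ■
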